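\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,float,enumitem}
\usepackage[numbers]{natbib}
\usepackage{hyperref}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\setlist{leftmargin=*}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\p}{\mathsf{p}}
\newcommand{\reg}{\mathsf{R}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bc}{\boldsymbol{c}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bh}{\boldsymbol{h}}
\newcommand{\tg}{\tilde{\boldsymbol{g}}}
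\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\err}{\boldsymbol{\epsilon}}
\newcommand{\bzero}{\boldsymbol{0}}
\newcommand{\OGD}{\mathsf{OGD}}
\newcommand{\Ada}{\mathsf{AdaGrad}}
\newcommand{\FTRL}{\mathsf{FTRL}}
\newcommand{\BF}{\mathsf{BFTRL}}

\title{Online Convex Optimization with Heavy Tails:\\One Algorithm, Unknown Curvature, and Minimax Regrets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider Online Convex Optimization on a domain of diameter $D$, with $G$-Lipschitz losses and gradient noise whose $\p$-th moment is at most $\sigma^\p$ for some $\p\in(1,2]$. Liu proved that $\Ada$ has expected regret $O(GD\sqrt T+\sigma DT^{1/\p})$ without knowing $G$, $\sigma$ or $\p$. We show that this rate is the case $\mu=0$ of a stronger guarantee. A single algorithm, given only the domain, has expected regret $O(\sum_{t\le T}\min\{D\alpha_t,\alpha_t^2/\mu\})$ on $\mu$-strongly convex losses for every $\mu\ge0$, where $\alpha_t=G/\sqrt t+\sigma/t^{1-1/\p}$. A lower bound matches this up to a universal constant, unless the trivial bound $GDT$ is smaller. For fixed $\mu>0$ and $\p<2$, the regret is $O(T^{2/\p-1})$ with no logarithmic factor, whereas Liu's bound for known $\mu$ is $O(T^{2-\p})$. We assume that the moment bound holds conditionally on the past, and we prove that this cannot be dropped: under an unconditional bound, $T^{2-\p}$ is optimal. Together these results settle Liu's conjecture on the strongly convex case.
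\end{abstract}

\section{Introduction}

In Online Convex Optimization (OCO), a learner picks a point $\bx_t$ from a convex set $\X\subset\R^d$ in round $t$ and pays $\ell_t(\bx_t)$ for a convex loss $\ell_t$. Its regret against $\bu\in\X$ after $T$ rounds is
\[
\reg_T(\bu)\triangleq\sum_{t=1}^T\bigl(\ell_t(\bx_t)-\ell_t(\bu)\bigr).
\]
We study the model in which the only feedback is an unbiased estimate $\bg_t$ of a subgradient at $\bx_t$. The noise has a $\p$-th moment bounded by $\sigma^\p$ for some $\p\in(1,2]$, so its variance may be infinite.

The main result of Liu \citep[Theorems 1--3]{liu} is that, for $G$-Lipschitz losses on a domain of diameter $D$, Online Gradient Descent ($\OGD$), Dual Averaging and $\Ada$ all satisfy
\begin{equation}\label{eq:liu}
\E[\reg_T(\bu)]\lesssim GD\sqrt T+\sigma DT^{1/\p}.
\end{equation}
$\Ada$ does so without knowing $G$, $\sigma$ or $\p$. The bound is tight in the worst case, but it stays the same when the losses are curved. For $\mu$-strongly convex losses and $\p<2$, Liu \citep[Theorem 8]{liu} tunes $\OGD$ with $\mu$ and obtains
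\begin{equation}\label{eq:liu-sc}
\E[\reg_T(\bu)]\lesssim \frac{G^2\log(\ee T)}{\mu}+\frac{\sigma^\p D^{2-\p}}{\mu^{\p-1}}T^{2-\p},
\end{equation}
and conjectures that the exponent $2-\p$ can be lowered. This leaves the following question.
\begin{center}
\textit{Can a learner that knows only the domain keep the rate \eqref{eq:liu}\\and also gain as much from curvature as a learner that knows every parameter?}
\end{center}

\subsection{Contributions}

The answer is yes. Define
\begin{equation}\label{eq:B}
\alpha_t\triangleq\frac{G}{\sqrt t}+\frac{\sigma}{t^{1-1/\p}},\qquad
B_T(\mu)\triangleq\sum_{t=1}^T\min\Bigl\{D\alpha_t,\frac{\alpha_t^2}{\mu}\Bigr\},
\end{equation}
where division by $\mu=0$ gives $+\infty$.
\begin{itemize}
\item We give an algorithm that uses none of $G,\sigma,\p,\mu,T$ and has $\E[\reg_T(\bu)]\lesssim B_T(\mu)$ on $\mu$-strongly convex losses, for every $\mu\ge0$ (Theorem \ref{thm:main}). Its bound is never worse than \eqref{eq:liu}, and for $\mu>0$ and fixed $\p<2$ the noise term is $O(\sigma^2T^{2/\p-1}/\mu)$. At $\p=3/2$, for example, the exponents $2/3$ in \eqref{eq:liu} and $1/2$ in \eqref{eq:liu-sc} become $1/3$.
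\item We prove a lower bound of order $\min\{GDT,B_T(\mu)\}$ against learners that know all parameters (Theorem \ref{thm:lb}). This determines the minimax regret up to a universal constant, and shows that not knowing the parameters costs only a constant factor.
\item We show that \eqref{eq:liu-sc} is optimal if the noise moment is bounded only unconditionally (Theorem \ref{thm:marginal}).
\item For stochastic optimization, the algorithm adapts to an unknown growth condition (Corollary \ref{cor:growth}).
\end{itemize}

\subsection{Discussion on Related Work}

\textbf{Heavy tails.} Zhang and Cutkosky \citep{zc} prove comparator-adaptive regret in high probability when $G,\sigma,\p$ are known. Fatkhullin, H\"ubler and Lan \citep{fhl} analyze unmodified stochastic gradient descent. Aggarwal extends \eqref{eq:liu} to moving comparators \citep{agg1} and to intervals \citep{agg2}. For a fixed comparator and the full horizon, those extensions do not go below \eqref{eq:liu}.

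For one fixed strongly convex objective, clipped gradient descent attains the optimal error $T^{2/\p-2}$ \citep{zhang20,lz23,liu-clip}. The exponent $2/\p-1$ is therefore the expected one, and we do not claim it as new for learners that know the parameters. Those methods set the stepsize from $\mu$ and the clipping level from $\p$ and the gradient scale. Our algorithm needs none of this information.

\textbf{Unknown curvature.} Universal algorithms adapt to unknown curvature when gradients are bounded \citep{metagrad,co,maler,asgari,yang}. The most recent one \citep[Theorem 3]{yang} needs no parameters. Its strongly convex regret is $O((DM_T+M_T^2/\mu)\log T)$, where $M_T=\max_{t\le T}\|\bg_t\|$. Under heavy tails, $\E[M_T]$ can be of order $\sigma T^{1/\p}$ and $\E[M_T^2]$ can be infinite. Thus even the term $DM_T$ removes any gain over \eqref{eq:liu}. A similar obstacle for expert advice is discussed in \citep{moulin}. We know of no earlier algorithm that attains the optimal strongly convex regret for $\p<2$ with unknown $\mu$.

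\textbf{Borrowed ideas.} Centering a learner at the average of its own decisions, in order to adapt to strong convexity, is due to Cutkosky and Orabona \citep{co}. Huber-type regularizers are used in \citep{zc}. Setting aside record-size gradients is related to the clipping in \citep{cut19}. Saving the unused part of a gradient for later rounds is error feedback, which \citep{uclip} combines with clipping. What we add is a family of Huber terms with self-tuned radii, one buffer per order of magnitude with a cubic release rule, and their joint analysis.

\subsection{Discussion on the Moment Condition}

Our hypothesis on the noise is stronger than that of \citep{liu} in one respect. We bound the $\p$-th moment conditionally on the past, as in \citep{zc,agg2}, while \citep{liu} bounds it unconditionally. The conditional bound holds for the usual oracle, which draws a fresh sample in each round and has moment at most $\sigma^\p$ at every query point. The distinction decides Liu's conjecture: it is true under the conditional bound (Theorem \ref{thm:main}) and false under the unconditional one (Theorem \ref{thm:marginal}). Under the unconditional bound, our algorithm still satisfies \eqref{eq:liu} up to a factor $\log^{1-1/\p}(\ee T)$ on the noise term (Proposition \ref{prop:marginal}).

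\section{Preliminary}

\textbf{Notation.} The norm is Euclidean. We write $\land$ and $\lor$ for minimum and maximum, and $(z)_+=z\lor0$. The symbols $\lesssim$ and $\gtrsim$ hide universal constants, which in particular do not depend on $\p$ or $d$. Let $\tau_t\triangleq t\alpha_t=G\sqrt t+\sigma t^{1/\p}$. For $k\in\mathbb Z$ let $s_k\triangleq2^k$, and let $s_{-\infty}\triangleq0$. A nonzero vector $\bg$ has \emph{class} $k$ if $s_{k-1}<\|\bg\|\le s_k$. For $\rho>0$ we use the shifted Huber function
\[
H_\rho(r)\triangleq\begin{cases}r^2/(2\rho)+\rho/2&0\le r\le\rho,\\ r&r>\rho.\end{cases}
\]
It is convex, nondecreasing and $1$-Lipschitz in $r$, nondecreasing in $\rho$, and at most $r+\rho/2$.

\begin{assumption}\label{assu}
Let $(\F_t)$ be a filtration such that $\bg_t$ is $\F_t$-measurable, and $\bx_t$ and $\ell_t$ are determined by $\F_{t-1}$.
\begin{itemize}
\item $\X\subset\R^d$ is compact and convex, with diameter $D>0$.
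\item Each $\ell_t$ is convex and $G$-Lipschitz on $\X$, where $G>0$.
\item $\nabla_t\triangleq\E[\bg_t\mid\F_{t-1}]$ belongs to $\partial\ell_t(\bx_t)$, and $\|\nabla_t\|\le G$.
\item The noise $\err_t\triangleq\bg_t-\nabla_t$ satisfies $\E[\|\err_t\|^\p\mid\F_{t-1}]\le\sigma^\p$ for some $\p\in(1,2]$ and $\sigma\ge0$.
\end{itemize}
\end{assumption}

\begin{rem}\label{rem:mu}
The comparator $\bu$ is deterministic throughout. If a $G$-Lipschitz loss is $\mu$-strongly convex on $\X$, comparing its values at the endpoints and the midpoint of a diameter gives $\mu D^2/8\le GD/2$. Hence $\mu\le4G/D$.
\end{rem}

\section{One Algorithm under Heavy Tails}

\subsection{Buffered Follow-the-Regularized-Leader}

Algorithm \ref{alg} runs Follow-the-Regularized-Leader ($\FTRL$) on a vector $\bth$ that collects the gradients, some of them with a delay. Each class $k$ has a \emph{buffer} $\be_k\in\R^d$, a \emph{load} $q_k$ and a \emph{mass} $m_k$. A subscript $t$ on a state variable denotes its value when $\bx_t$ is played.

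\begin{algorithm}[H]
\caption{\label{alg}Buffered $\FTRL$ ($\BF$)}
\textbf{Input:} domain $\X$ with diameter $D$, any $\bc_1\in\X$.

Set $\bth=\bzero$ and $S=b_0=0$. Set $\be_k=\bzero$ and $q_k=m_k=0$ for all $k\in\mathbb Z$.

\textbf{for} $t=1,2,\dots$ \textbf{do}
\begin{enumerate}[leftmargin=2.5em,itemsep=1pt,topsep=2pt]
\item Compute $a_{k,t}=1\land(q_k^3/t)$, $\ b_t=b_{t-1}\lor(\sqrt S/t^3)\lor\sum_ks_ka_{k,t}$, $\ J_t=\lceil\log_2(4\sqrt S)\rceil$, and
\[
\rho_{k,t}=2D\land\Bigl(\frac{8Db_t^2}{s_k^2}+\sum_{i\le k}4^{i-k}m_i\Bigr),\qquad
\Psi_t(\bx)=8\sum_{k\le J_t}s_kH_{\rho_{k,t}}(\|\bx-\bc_t\|).
\]
\item Play $\bx_t=\arg\min_{\bx\in\X}\langle\bth,\bx\rangle+\Psi_t(\bx)$.\\
Let $r_t=\|\bx_t-\bc_t\|$ and $j_t=\max\{k\le J_t:\rho_{k,t}\ge2r_t\}$.\\
(If $S=0$, take $J_t=j_t=-\infty$, $\Psi_t=0$ and $\bx_t=\bc_t$.)
\item Receive $\bg_t$. If it is zero or one of the first three gradients of its class, \emph{discard} it and set $\tg_t=\bzero$. Otherwise \emph{retain} it, set $\tg_t=\bg_t$, and let $\kappa_t$ be its class.
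\item For each $k>j_t$ with $q_k>0$, move the fraction $a_{k,t}/q_k$ of $\be_k$ from $\be_k$ to $\bth$. Then subtract $a_{k,t}$ from $q_k$ and add $r_ta_{k,t}$ to $m_k$.
\item If $\bg_t$ is retained, do one of the following.\\
\emph{Direct round} ($\kappa_t\le j_t$): add $\bg_t$ to $\bth$. If $j_t<J_t$, also add $r_t\|\bg_t\|^2/s_{j_t+1}^2$ to $m_{j_t+1}$.\\
\emph{Buffered round} ($\kappa_t>j_t$): add $\bg_t$ to $\be_{\kappa_t}$, add $1$ to $q_{\kappa_t}$, and add $r_t\|\bg_t\|^2/s_{\kappa_t}^2$ to $m_{\kappa_t}$.
\item Add $\|\tg_t\|^2$ to $S$, and set $\bc_{t+1}=\bc_t+(\bx_t-\bc_t)/t$.
\end{enumerate}
\textbf{end for}
\end{algorithm}

\begin{rem}
Suppose $S_t>0$. The terms of $\Psi_t$ with $s_k\le2b_t$ have radius $2D$, so on $\X$ they merge into one strongly convex quadratic. In particular, $\bx_t$ is unique. Since $s_{J_t}<8t^3b_t$, there are only $O(\log(\ee t))$ other terms.
\end{rem}

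\textbf{A regularizer of bounded slope.} The analysis of $\FTRL$ pays $\Psi_{T+1}(\bu)$. Here the slope of $\Psi_{T+1}$ is of order $\sqrt{S_{T+1}}$, and its center $\bc_{T+1}$ is the average decision. The main payment is thus $\sqrt{S_{T+1}}\|\bu-\bc_{T+1}\|$, which is small when the decisions stay close to $\bu$. The price is that the $k$-th term is curved only within distance $\rho_{k,t}$ of the center. In round $t$, the learner can therefore absorb only vectors of norm about $s_{j_t}$. The masses record the stability costs, and the radii grow with them.

\textbf{Postponing large gradients.} A gradient that is too large for the current level waits in the buffer of its class. If the class occurs with probability $\pi$, the cubic rule keeps the load at about $(t\pi)^{1/3}$ or less, and hence the release rate at about $\pi$ or less. The rule does not need to know $\pi$. Step 4 is where a logarithmic loss is avoided: without it, a buffer could hold order $\log T$ gradients.

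These two devices give the following deterministic inequality. Put
\[
Z_t\triangleq\sqrt{S_{t+1}}+\sum_k\|\be_{k,t+1}\|,\qquad M\triangleq\sum_ks_km_{k,T+1}.
\]

\begin{lem}\label{lem:path}
For any vectors $\bg_1,\dots,\bg_T$ and any $\bu\in\X$,
\[
\sum_{t=1}^T\langle\tg_t,\bx_t-\bu\rangle\lesssim Z_T\|\bc_{T+1}-\bu\|+\sum_{t=1}^T\frac{Z_tr_t}{t}+M+Db_{T+1}.
\]
\end{lem}

\textbf{Restoring second moments.} To combine Lemma \ref{lem:path} with quadratic curvature we need $\E[Z_t^2]$ to be finite, although $\E[\|\bg_t\|^2]$ may not be. Step 3 provides this, because a very large gradient is retained only after three others of the same size have occurred.

\begin{lem}\label{lem:Z}
Under Assumption \ref{assu}, $\E[Z_t^2]\lesssim\tau_t^2$ for every $t$.
\end{lem}

\subsection{New Regret}

It remains to bound the masses and the cost of the discarded gradients. One thresholding argument handles both and gives our main result. The proofs of the two lemmas and the theorem are in Appendix \ref{app:upper}.

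\begin{thm}\label{thm:main}
Under Assumption \ref{assu}, $\BF$ (Algorithm \ref{alg}) satisfies, for every $T\ge1$, $\bu\in\X$ and $\mu\in[0,4G/D]$,
\begin{equation}\label{eq:main}
\E\Bigl[\sum_{t=1}^T\Bigl(\langle\nabla_t,\bx_t-\bu\rangle-\frac\mu2\|\bx_t-\bu\|^2\Bigr)\Bigr]\lesssim B_T(\mu).
\end{equation}
In particular, if all losses are $\mu$-strongly convex for some $\mu\ge0$, then
\begin{equation}\label{eq:explicit}
\E[\reg_T(\bu)]\lesssim B_T(\mu)\lesssim\min\Bigl\{GD\sqrt T+\sigma DT^{1/\p},\ \frac{G^2\log(\ee T)}\mu+\frac{\sigma^2T^{2/\p-1}}\mu\Bigl(\frac1{2-\p}\land\log(\ee T)\Bigr)\Bigr\}.
\end{equation}
\end{thm}

The first term of the minimum is \eqref{eq:liu}. The second does not involve $D$, and its exponent $(2-\p)/\p$ is smaller than both $1/\p$ and $2-\p$ for $\p\in(1,2)$. Note that \eqref{eq:main} holds for all $\mu$ at once and does not require the losses to be strongly convex.

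\subsection{Lower Bounds}

The next theorem shows that the whole expression $B_T(\mu)$ is tight, including the transition between its two regimes. The cap $GDT$ is needed because every learner satisfies it.

\begin{thm}\label{thm:lb}
Let $G,D>0$, $\sigma\ge0$, $\p\in(1,2]$, $T\ge1$, $0\le\mu\le G/(2D)$ and $\X=[-D/2,D/2]$. For any learner, which may be randomized and may know these parameters, there are a fixed sequence of $\mu$-strongly convex losses, an oracle and a point $u\in\X$ such that Assumption \ref{assu} holds and
\[
\E[\reg_T(u)]\gtrsim GDT\land B_T(\mu).
\]
\end{thm}

The proof, in Appendix \ref{app:lower}, uses the rare-spike oracle familiar from \citep{ny,zhang20} on blocks of geometrically growing length. For the logarithmic lower bound with bounded gradients, see \citep{abrt,hk}.

\section{Applications}

Let $\ell_t=F$ be a fixed objective with minimizer $\bx^\star\in\X$, and let $\bar\bx_T=\frac1T\sum_{t\le T}\bx_t$. The case $\mu=0$ of Theorem \ref{thm:main} gives the error $GD/\sqrt T+\sigma D/T^{1-1/\p}$ of \citep[Corollary 1]{liu}. The same run is faster if $F$ grows away from $\bx^\star$.

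\begin{cor}\label{cor:growth}
Under Assumption \ref{assu} with $\ell_t=F$, suppose that $F(\bx)-F(\bx^\star)\ge\gamma\|\bx-\bx^\star\|^\nu$ on $\X$ for some $\gamma>0$ and $\nu\ge2$. Let $A=(\frac1T\sum_{t\le T}\alpha_t^2)^{1/2}$. Then $\BF$ satisfies
\[
\E[F(\bar\bx_T)-F(\bx^\star)]\lesssim\gamma^{-\frac1{\nu-1}}A^{\frac\nu{\nu-1}}.
\]
\end{cor}
\begin{proof}
Put $r=(A/\gamma)^{1/(\nu-1)}$. By convexity it suffices to show $\E[\reg_T(\bx^\star)]\lesssim TAr$. If $r\ge D/2$, this follows from $B_T(0)\le TAD$.

Otherwise, take a point of $\X$ at distance $R\ge D/2$ from $\bx^\star$. Lipschitz continuity gives $\gamma R^{\nu-1}\le G$, so $\mu\triangleq\gamma r^{\nu-2}\le G/R\le2G/D$. We have $\mu r=A$, and $\mu v^2\le\gamma v^\nu+Ar$ for all $v\ge0$. Thus \eqref{eq:main} gives
\[
\E[\reg_T(\bx^\star)]\le\tfrac12\E[\reg_T(\bx^\star)]+\tfrac12TAr+O(TA^2/\mu),
\]
and $A^2/\mu=Ar$.
\end{proof}

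For fixed $\p<2$ we have $A=O(G\sqrt{\log(\ee T)/T}+\sigma/T^{1-1/\p})$. Under quadratic growth ($\nu=2$), the noise term is then $O(\sigma^2T^{2/\p-2}/\gamma)$. This is the optimal order for strongly convex objectives \citep{zhang20}, obtained here without knowing $G,\sigma,\p,\gamma$ or $\nu$.

\section{Further Extensions}

We now replace the last point of Assumption \ref{assu} by the condition of \citep{liu}:
\begin{equation}\label{eq:marginal}
\E[\|\err_t\|^\p]\le\sigma^\p\quad\text{for all }t.
\end{equation}
This allows the oracle to be exact on most runs and very noisy on the rest, and no learner can then reach the rate of Theorem \ref{thm:main}.

\begin{thm}\label{thm:marginal}
In the setting of Theorem \ref{thm:lb}, let $\mu>0$ and require only \eqref{eq:marginal} in place of the conditional moment bound. For any learner there is an instance with a single $\mu$-strongly convex loss $\ell_t=F$ such that
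\[
\E[\reg_T(u)]\gtrsim\mu D^2T\land\frac{\sigma^\p D^{2-\p}}{\mu^{\p-1}}T^{2-\p}.
\]
\end{thm}

For fixed $\p<2$ and large $T$, this matches the noise term of \eqref{eq:liu-sc}. For convex losses, the weaker condition costs our algorithm little.

\begin{prop}\label{prop:marginal}
Under the first three points of Assumption \ref{assu} and \eqref{eq:marginal}, $\BF$ satisfies
\[
\E[\reg_T(\bu)]\lesssim GD\sqrt T+\sigma DT^{1/\p}\log^{1-1/\p}(\ee T).
\]
\end{prop}

Both statements are proved in Appendix \ref{app:ext}.

\section{Conclusion and Future Work}

Under conditional moment bounds, the minimax regret for $\mu$-strongly convex losses with $0\le\mu\le G/(2D)$ is of order $GDT\land B_T(\mu)$, and one algorithm attains it knowing only the domain. As in \citep{liu}, our guarantees hold in expectation and need a bounded domain. Unlike the methods studied there, our algorithm modifies the gradients. We have not treated exp-concave losses. We also leave open whether the logarithm in Proposition \ref{prop:marginal} can be removed while keeping Theorem \ref{thm:main}.

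\appendix

\section{Missing Proofs for Buffered $\FTRL$}\label{app:upper}

\subsection{Invariants}

\begin{lem}\label{lem:inv}
The following hold for every gradient sequence.
\begin{enumerate}[label=(\alph*)]
\item $q_{k,t}\ge0$ and $\|\be_{k,t}\|\le s_kq_{k,t}$. If $k>J_t$, then $q_{k,t}=m_{k,t}=0$.
\item If $S_t>0$, then $j_t$ is well defined and $0<b_t\le s_{j_t}\le s_{J_t}<8\sqrt{S_t}$.
\item $J_t$ and $\rho_{k,t}$ are nondecreasing in $t$, and $\rho_{k,t}\le4\rho_{k+1,t}$.
\item For every $k$ and every $w\ge0$,
\[
m_{k,T+1}\le4w+\sum_{t=1}^T(m_{k,t+1}-m_{k,t})\ind[r_t>w].
\]
\end{enumerate}
\end{lem}
\begin{proof}
(a) We have $a_{k,t}\le q_{k,t}$, so the first two claims follow by induction. A gradient of class $k$ retained before round $t$ satisfies $s_k<2\sqrt{S_t}$, so $k\le J_t$. The load $q_k$ becomes positive only through such a gradient. The mass $m_k$ becomes positive only through such a gradient, or in a round $i<t$ with $k=j_i+1\le J_i\le J_t$.

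(b) Since $a_{k,i}\le1$, and $a_{k,i}=0$ for $i\le t$ unless $s_k<2\sqrt{S_t}$, we have $0<b_t\le4\sqrt{S_t}$. Hence $k=\lceil\log_2b_t\rceil$ is at most $J_t$. For this $k$ we have $s_k<2b_t$, so $\rho_{k,t}=2D\ge2r_t$. Therefore $j_t\ge k$.

(c) The quantities $S_t$, $b_t$ and $m_{k,t}$ are nondecreasing in $t$. Before truncation at $2D$, the radius of index $k+1$ equals $m_{k+1,t}$ plus a quarter of the radius of index $k$.

(d) Suppose $m_k$ increases in round $t$. Then $k>j_t$, and the increase is at most $2r_t$. If $k>J_t$, then $m_{k,t}=0$. If $k\le J_t$, then $\rho_{k,t}<2r_t\le2D$, so the truncation is inactive and $m_{k,t}\le\rho_{k,t}<2r_t$. In both cases $m_{k,t+1}\le4r_t$. Apply this to the last round in which $m_k$ increases and $r_t\le w$, if there is one.
\end{proof}

Taking $w=D$ gives $m_{k,t}\le4D$. With (a) and (b), this yields
\begin{equation}\label{eq:crude}
M+Db_{T+1}\lesssim D\sqrt{S_{T+1}}.
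\end{equation}

\subsection{Proof of Lemma \ref{lem:path}}

\begin{proof}
We may assume $S_{T+1}>0$. Let $\bh_t=\bth_{t+1}-\bth_t$ and $\be_t=\sum_k\be_{k,t}$, so that $\tg_t=\bh_t+\be_{t+1}-\be_t$. Define
\[
\delta_t=\sum_{k>j_t}s_ka_{k,t},\qquad M_t=\sum_ks_k(m_{k,t+1}-m_{k,t}),\qquad P=\sum_{k\le J_{T+1}}s_k\rho_{k,T+1}.
\]
In this proof $M_t$ denotes the increment of the total mass, so $\sum_tM_t=M$. The vector moved in Step 4 has norm at most $\delta_t\le b_t$. Splitting the first part of the radius at $s_k=2b_{T+1}$, and summing a geometric series in the second part, gives
\begin{equation}\label{eq:P}
P\le16Db_{T+1}+2M.
\end{equation}

\textbf{The $\FTRL$ inequality.} Let $L_t(\bx)=\langle\bth_t,\bx\rangle+\Psi_t(\bx)$ and
\[
\omega_t=\max_{\bx\in\X}\bigl\{\langle\bh_t,\bx_t-\bx\rangle-L_t(\bx)+L_t(\bx_t)\bigr\}.
\]
The function $\Psi_t$ is $16s_{J_t}$-Lipschitz in its center, and $\|\bc_{t+1}-\bc_t\|=r_t/t$. By Lemma \ref{lem:inv}(c), $\Psi_{t+1}\ge\Psi_t-16s_{J_t}r_t/t$. It follows that
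\[
\min_\X L_{t+1}\ge\min_\X L_t+\langle\bh_t,\bx_t\rangle-\omega_t-16s_{J_t}r_t/t.
\]
We sum over $t$ and use $L_1=0$ and $\min_\X L_{T+1}\le L_{T+1}(\bu)$. Since $H_\rho(r)\le r+\rho/2$, we obtain
\begin{equation}\label{eq:ftrl}
\sum_{t=1}^T\langle\bh_t,\bx_t-\bu\rangle\le16s_{J_{T+1}}\|\bu-\bc_{T+1}\|+4P+\sum_{t=1}^T\Bigl(\omega_t+\frac{16s_{J_t}r_t}t\Bigr).
\end{equation}

\textbf{Stability.} If $S_t=0$, then $\bh_t=\bzero$ and $\omega_t=0$. Otherwise write $s=s_{j_t}$ and $\rho=\rho_{j_t,t}$. By Lemma \ref{lem:inv}(b), $\delta_t\le s$, so $\|\bh_t\|\le2s$. The function $L_t$ is $(8s/\rho)$-strongly convex on the ball of radius $\rho$ around $\bc_t$, and $r_t\le\rho/2$. Let $\bx\in\X$ and $v=\|\bx-\bx_t\|$. If $v\le\rho/2$, the optimality of $\bx_t$ gives $L_t(\bx)-L_t(\bx_t)\ge4sv^2/\rho$. If $v>\rho/2$, convexity along the segment gives $L_t(\bx)-L_t(\bx_t)\ge2sv\ge\|\bh_t\|v$. Hence
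\[
\omega_t\le\frac{\rho\|\bh_t\|^2}{16s}\le\frac\rho8\Bigl(\frac{\|\tg_t\|^2}s\ind[t\text{ is direct}]+\delta_t\Bigr).
\]

If $j_t<J_t$, then $\rho\le4\rho_{j_t+1,t}<8r_t$. The mass updates in Steps 4 and 5 then give $\omega_t\le2M_t$.

If $j_t=J_t$, then $\delta_t=0$ by Lemma \ref{lem:inv}(a). Fix $k$ and consider the direct rounds with $j_t=J_t=k$. In the last of them, $S_t+\|\tg_t\|^2\le2s_k^2$, so their squared gradient norms sum to at most $2s_k^2$. Their total contribution to $\sum_t\omega_t$ is at most $s_k\rho_{k,T+1}/4$. Altogether,
\begin{equation}\label{eq:stab}
\sum_{t=1}^T\omega_t\le2M+P/4.
\end{equation}

\textbf{Buffers.} In a buffered round, $\|\tg_t\|\le2\|\tg_t\|^2/s_{\kappa_t}$. Thus in every round,
\[
\langle\be_{t+1}-\be_t,\bx_t-\bc_t\rangle\le r_t\bigl(\delta_t+\|\tg_t\|\ind[t\text{ is buffered}]\bigr)\le2M_t.
\]
Summation by parts gives
\[
\sum_{t=1}^T\langle\be_{t+1}-\be_t,\bc_t-\bu\rangle=\langle\be_{T+1},\bc_{T+1}-\bu\rangle+\sum_{t=1}^T\langle\be_{t+1},\bc_t-\bc_{t+1}\rangle\le Z_T\|\bc_{T+1}-\bu\|+\sum_{t=1}^T\frac{Z_tr_t}t.
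\]
Add these bounds to \eqref{eq:ftrl}, and use \eqref{eq:P}, \eqref{eq:stab} and $s_{J_t}\le s_{J_{t+1}}\le8Z_t$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:Z}}

For $s>0$ define
\[
\psi_s(y)=y\land\frac{y^2}s,\qquad\beta(s)=2G\Bigl(1\land\frac Gs\Bigr)+2\sigma\Bigl(1\land\frac\sigma s\Bigr)^{\p-1}.
\]
The function $\psi_s$ is increasing. It satisfies $\psi_s(y+y')\le2\psi_s(y)+2\psi_s(y')$ and $\psi_s(y)\le y\land y^\p s^{1-\p}$. Since $\|\bg_t\|\le G+\|\err_t\|$,
\begin{equation}\label{eq:beta}
\E[\psi_s(\|\bg_t\|)\mid\F_{t-1}]\le\beta(s).
\end{equation}
Moreover, $\beta(s)$ is nonincreasing, $s\beta(s)$ is nondecreasing, and $\beta(\tau_t)\le2\alpha_t$.

A gradient of class $k$ has $\psi_{s_k}(\|\bg_t\|)>s_k/4$. So the conditional probability that $\bg_t$ has class $k$ is at most $\pi_k\triangleq1\land(4\beta(s_k)/s_k)$. The properties of $\beta$ give
\begin{equation}\label{eq:pi}
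t\pi_k\le8(\tau_t/s_k)^2\ \text{ if }s_k\le\tau_t,\qquad t\pi_k\le8\tau_t/s_k\ \text{ if }s_k>\tau_t.
\end{equation}
Let $N_{k,t}$ be the number of gradients of class $k$ among $\bg_1,\dots,\bg_t$. Conditioning successively on each set of four rounds gives
\begin{equation}\label{eq:binom}
\E\binom{N_{k,t}}4\le\frac{(t\pi_k)^4}{24}.
\end{equation}

We control the loads by an exponential drift argument, a standard tool for queues \citep{hajek}.

\begin{lem}\label{lem:queue}
Let $Q_{k,L}=\max_{t\le L+1}q_{k,t}$ and $\hat a_k=\max_{t\le T+1}a_{k,t}$. For every $k$ and every $L\ge1$,
\[
\E[Q_{k,L}^3]\lesssim L\pi_k\land(L\pi_k)^4,\qquad\E[\hat a_k]\lesssim\pi_k\land\frac{(T\pi_k)^4}T.
\]
\end{lem}
\begin{proof}
We drop the index $k$, set $\bg_t=\bzero$ for $t>T$ where needed, and write $z=L\pi$. We have $Q_L\le(N_L-3)_+$ and $(N-3)_+^3\le6\binom N4$ for integers $N\ge0$. So \eqref{eq:binom} gives
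\begin{equation}\label{eq:small}
\E[Q_L^3]\le z^4/4.
\end{equation}

Now suppose $z\ge1$. Put $q^\circ=2z^{1/3}$ and $Y_t=\exp(q_t-q^\circ)$, and let $t\le L$. The event $\{k>j_t\}$ belongs to $\F_{t-1}$. Outside this event, $Y_{t+1}=Y_t$. On it,
\[
\E[Y_{t+1}\mid\F_{t-1}]\le Y_t\,\ee^{-a_t}\bigl(1+(\ee-1)\pi\bigr).
\]
If $q_t\ge q^\circ$, then $a_t\ge1\land8\pi$, and the right side is at most $Y_t$. If $q_t<q^\circ$, then $Y_t\le1$, and the right side is at most $Y_t+2\pi$. Hence $Y_t+2\pi(L+1-t)$, for $t\le L+1$, is a nonnegative supermartingale with initial value at most $1+2z$. The maximal inequality gives
\[
\Pr[Q_L>2q^\circ+y]\le(1+2z)\,\ee^{-q^\circ-y}\qquad(y\ge0).
\]
Therefore $\Gamma_L\triangleq(Q_L-2q^\circ)_+^3$ satisfies
\begin{equation}\label{eq:large}
\E[\Gamma_L]\le6(1+2z)\ee^{-q^\circ}\lesssim1,\qquad Q_L^3\le256L\pi+4\Gamma_L.
\end{equation}
Together with \eqref{eq:small}, this proves the first claim.

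Every $t\le T+1$ lies in $(L/2,L]$ for some power of two $L\le2T$, and then $a_t\le2Q_L^3/L$. Summing \eqref{eq:small} over these $L$ gives $\E[\hat a]\lesssim T^3\pi^4$. Also, with $L$ ranging over the same powers of two, \eqref{eq:large} gives
\[
\hat a\le\sum_{L\pi<1}\frac{2Q_L^3}L+512\pi+\sum_{L\pi\ge1}\frac{8\Gamma_L}L.
\]
Both sums have expectation $O(\pi)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:Z}]
A gradient whose class satisfies $s_k\le\tau_t$ has $\|\bg_i\|^2=\tau_t\psi_{\tau_t}(\|\bg_i\|)$. In any class, the number of retained gradients is $(N_{k,t}-3)_+\le\binom{N_{k,t}}4$. By \eqref{eq:beta}--\eqref{eq:binom},
\[
\E[S_{t+1}]\lesssim t\tau_t\beta(\tau_t)+\sum_{s_k>\tau_t}s_k^2(\tau_t/s_k)^4\lesssim\tau_t^2.
\]
Lemma \ref{lem:inv}(a), Minkowski's inequality, Lemma \ref{lem:queue} and \eqref{eq:pi} give
\[
\Bigl(\E\Bigl[\Bigl(\sum_k\|\be_{k,t+1}\|\Bigr)^2\Bigr]\Bigr)^{1/2}\le\sum_ks_k\bigl(\E[Q_{k,t}^3]\bigr)^{1/3}\lesssim\sum_{s_k\le\tau_t}s_k\Bigl(\frac{\tau_t}{s_k}\Bigr)^{2/3}+\sum_{s_k>\tau_t}s_k\Bigl(\frac{\tau_t}{s_k}\Bigr)^{4/3}\lesssim\tau_t.\qedhere
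\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
Fix $\lambda\in[0,G/D]$. Put $B=B_T(\lambda)$ and $V=\sum_{t\le T}\|\bx_t-\bu\|^2$. We will prove
\begin{equation}\label{eq:goal}
\E\Bigl[\sum_{t=1}^T\langle\bg_t,\bx_t-\bu\rangle\Bigr]\lesssim\lambda\E[V]+B.
\end{equation}

Let $\varphi(z)=Dz\land(z^2/\lambda)$, with $\varphi(z)=Dz$ when $\lambda=0$. Then $B=\sum_t\varphi(\alpha_t)\ge T\varphi(\alpha_T)$, and
\begin{equation}\label{eq:young}
zv\le\lambda v^2+\varphi(z)\qquad(z\ge0,\ 0\le v\le D).
\end{equation}
Since $\bc_{t+1}$ is the average of $\bx_1,\dots,\bx_t$, the usual update formula for the sample variance gives $V=T\|\bc_{T+1}-\bu\|^2+\sum_t\frac{t-1}tr_t^2$. As $r_1=0$,
\begin{equation}\label{eq:var}
T\|\bc_{T+1}-\bu\|^2\le V,\qquad\sum_{t=1}^Tr_t^2\le2V.
\end{equation}

\textbf{The terms containing $Z_t$.} Lemma \ref{lem:Z} gives $\E[\varphi(Z_t/t)]\lesssim\varphi(\alpha_t)$. By \eqref{eq:young} and \eqref{eq:var},
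\begin{equation}\label{eq:Zterms}
\E\Bigl[Z_T\|\bc_{T+1}-\bu\|+\sum_{t=1}^T\frac{Z_tr_t}t\Bigr]\le3\lambda\E[V]+T\,\E\Bigl[\varphi\Bigl(\frac{Z_T}T\Bigr)\Bigr]+\sum_{t=1}^T\E\Bigl[\varphi\Bigl(\frac{Z_t}t\Bigr)\Bigr]\lesssim\lambda\E[V]+B.
\end{equation}

\textbf{Thresholds.} Let $n$ be the largest $t\le T$ with $\alpha_t\ge\lambda D$. It exists because $\alpha_1\ge G$. We have
\begin{equation}\label{eq:n}
D\tau_n\le B,\qquad\tau_n\ge\lambda D.
\end{equation}
Let $I=\{k:2\tau_n<s_k\le2\tau_T\}$, which is empty if $n=T$. If $n<T$, then $\lambda>0$ and $\alpha_t^2=\lambda\varphi(\alpha_t)$ for $t>n$. Using $\tau_{t+1}-\tau_t\le\alpha_t$, $\beta(\tau_t)\le2\alpha_t$ and $\alpha_n\le2\alpha_{n+1}$, we get
\begin{equation}\label{eq:I}
\sum_{k\in I}s_k\beta(s_k)\le2\int_{\tau_n}^{2\tau_T}\beta(s)\,\mathrm ds\le4\sum_{t=n}^{T-1}\alpha_t^2+4T\alpha_T^2\lesssim\lambda B.
\end{equation}
Define deterministic thresholds
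\[
w_k=\begin{cases}D&s_k\le2\tau_n,\\ \beta(s_k)/\lambda&k\in I,\\0&s_k>2\tau_T.\end{cases}
\]
By \eqref{eq:n} and \eqref{eq:I}, $\sum_ks_kw_k\lesssim B$.

For an $\F_{t-1}$-measurable $v\in[0,D]$, let
\[
W_t(v)=v\cdot\sup\Bigl\{\frac{\|\bg_t\|^2}{s_k}:\ s_k\ge\|\bg_t\|,\ v>w_k\Bigr\},\qquad W_t(0)=0.
\]
If $v>0$, there is a smallest $k^\ast$ with $v>w_{k^\ast}$, and it is $\F_{t-1}$-measurable. Then $W_t(v)\le v\,\psi_{s_{k^\ast}}(\|\bg_t\|)$. Either $k^\ast\in I$ and $\beta(s_{k^\ast})<\lambda v$, or $s_{k^\ast}>2\tau_T$ and $\beta(s_{k^\ast})\le2\alpha_T$. By \eqref{eq:beta} and \eqref{eq:young},
\begin{equation}\label{eq:W}
\E[W_t(v)\mid\F_{t-1}]\le\lambda v^2+2\alpha_Tv\le3\lambda v^2+2\varphi(\alpha_T).
\end{equation}

\textbf{Discarded gradients.} Let $v_t=\|\bx_t-\bu\|$. If $\bg_t$ has class $k$, then $\|\bg_t\|v_t\le s_kw_k+2W_t(v_t)$, as one sees by distinguishing $v_t\le w_k$ from $v_t>w_k$. At most three gradients of each class are discarded. Hence \eqref{eq:W} gives
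\begin{equation}\label{eq:discard}
\E\Bigl[\sum_{t=1}^T\langle\bg_t-\tg_t,\bx_t-\bu\rangle\Bigr]\le3\sum_ks_kw_k+2\sum_{t=1}^T\E[W_t(v_t)]\lesssim\lambda\E[V]+B.
\end{equation}

\textbf{Masses.} We claim that
\begin{equation}\label{eq:mass}
\E[M+Db_{T+1}]\lesssim\lambda\E[V]+B.
\end{equation}
If $n=T$, this follows from \eqref{eq:crude}, Lemma \ref{lem:Z} and \eqref{eq:n}. So let $n<T$, and put $U=\sum_{s_k>2\tau_n}s_k^2\hat a_k$. Lemma \ref{lem:queue}, \eqref{eq:pi} and \eqref{eq:I} give
\begin{equation}\label{eq:U}
\E[U]\lesssim\sum_{k\in I}s_k\beta(s_k)+\frac1T\sum_{s_k>2\tau_T}s_k^2\Bigl(\frac{\tau_T}{s_k}\Bigr)^4\lesssim\lambda B+T\alpha_T^2\lesssim\lambda B.
\end{equation}

Define $w_k'=\lambda^{-1}\sum_{i\ge k}s_i\hat a_i$ if $s_k>2\tau_n$, and $w_k'=0$ otherwise. Then $\sum_ks_kw_k'\le2U/\lambda$. These thresholds are random, but Lemma \ref{lem:inv}(d) holds on every sample path. We apply it with $w=w_k+w_k'$, multiply by $s_k$, and sum over $k$.

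Consider the increments of round $t$ for which $r_t>w_k+w_k'$. They all have $s_k>2\tau_n$, since $r_t\le D$. Let $k$ be the smallest index satisfying this inequality, if there is one. The increments from Step 4 contribute at most $r_t\sum_{i\ge k}s_i\hat a_i=\lambda r_tw_k'\le\lambda r_t^2$. The increment from Step 5 goes to an index $i$ with $s_i\ge\|\bg_t\|$, so it contributes at most $W_t(r_t)$. Therefore
\[
M\le4\sum_ks_kw_k+\frac{8U}\lambda+\lambda\sum_{t=1}^Tr_t^2+\sum_{t=1}^TW_t(r_t).
\]
By \eqref{eq:var}, \eqref{eq:W} and \eqref{eq:U}, $\E[M]\lesssim\lambda\E[V]+B$.

Next, $\hat a_k\le1$ gives
\[
b_{T+1}\le\sum_{t\le T+1}\frac{\sqrt{S_t}}{t^3}+\sum_ks_k\hat a_k\le\sum_{t\le T+1}\frac{\sqrt{S_t}}{t^3}+4\tau_n+\frac U{2\tau_n}.
\]
We have $\E[\sqrt{S_t}]\lesssim\tau_t\le t\tau_n$ by Lemma \ref{lem:Z}. So \eqref{eq:n} and \eqref{eq:U} give $D\,\E[b_{T+1}]\lesssim D\tau_n+\E[U]/\lambda\lesssim B$. This proves \eqref{eq:mass}.

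\textbf{Conclusion.} Lemma \ref{lem:path}, \eqref{eq:Zterms}, \eqref{eq:discard} and \eqref{eq:mass} prove \eqref{eq:goal}. Let $C\ge2$ be a universal constant for which it holds. Given $\mu\in[0,4G/D]$, take $\lambda=\mu/(2C)\le G/D$. Then $B_T(\lambda)\le2CB_T(\mu)$. Since $\E\langle\bg_t,\bx_t-\bu\rangle=\E\langle\nabla_t,\bx_t-\bu\rangle$, we obtain \eqref{eq:main}.

For $\mu$-strongly convex losses, the left side of \eqref{eq:main} is at least $\E[\reg_T(\bu)]$, and $\mu\le4G/D$ by Remark \ref{rem:mu}. The last inequality in \eqref{eq:explicit} follows from $\sum_{t\le T}\alpha_t\le2\tau_T$ and $\sum_{t\le T}t^{2/\p-2}\le T^{2/\p-1}\bigl(\frac2{2-\p}\land\log(\ee T)\bigr)$.
\end{proof}

\section{Missing Proofs for Lower Bounds}\label{app:lower}

\begin{proof}[Proof of Theorem \ref{thm:lb}]
Let $\varphi(z)=Dz\land(z^2/\mu)$, with $\varphi(z)=Dz$ when $\mu=0$. We have $\varphi(z+z')\le4\varphi(z)+4\varphi(z')$. It thus suffices to prove the lower bound $GDT\land\sum_{t\le T}\varphi(A_t)$ for each of the two sequences $A_t=A_1t^{-\gamma}$ given by
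\[
(A_1,\gamma)=(G,1/2)\qquad\text{and}\qquad(A_1,\gamma)=(\sigma,1-1/\p).
\]
We may assume $A_1>0$. In both cases $\gamma\le1/2$, so $t\varphi(A_t)$ is nondecreasing in $t$. We construct a random instance; averaging then yields a fixed one.

\textbf{A block.} A block has a length $L$, a center $z\in\X$, a slope $\delta=(A_L\land G)/8$ and a fresh uniform sign $\xi\in\{\pm1\}$. Given $\xi$, draw independent variables $\zeta_t$ with mean $\xi\delta$, and let the feedback be $g_t=\mu(x_t-z)-\zeta_t$. Put
\[
f(x)=\tfrac\mu2(x-z)^2-\xi\delta(x-z).
\]
\begin{itemize}
\item For the first sequence, $\zeta_t=\pm G/2$ with probabilities $\frac12\pm\xi\delta/G$. The loss is $\ell_t(x)=\frac\mu2(x-z)^2-\zeta_t(x-z)$, and the oracle is exact. The Kullback--Leibler divergence between the laws of the block under the two signs is at most $\frac{32}3L(\delta/G)^2\le\frac16$.
\item For the second sequence, $\zeta_t=2L\xi\delta$ with probability $1/(2L)$, and $\zeta_t=0$ otherwise. The loss is $\ell_t=f$. The noise $\xi\delta-\zeta_t$ has $L^\p$ norm at most $4\delta L^{1-1/\p}\le\sigma$. With probability at least $1/2$, all $\zeta_t$ in the block vanish.
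\end{itemize}
In both cases the losses are $\mu$-strongly convex and $G$-Lipschitz, because $\mu D\le G/2$. The expected regret against a point that depends only on the signs can be computed with $f$ in place of $\ell_t$. The two laws of the block have total variation distance at most $1/2$, by Pinsker's inequality in the first case. Conditioning on the earlier blocks and on the learner's randomness, we find that in every round of the block
\begin{equation}\label{eq:wrong}
\Pr[\xi(x_t-z)\le0]\ge\tfrac14.
\end{equation}

\textbf{One block.} Take $L=T$, $z=0$ and $u=\xi\Delta$, where $\Delta=(D/2)\land(\delta/\mu)$. The point $u$ minimizes $f$ on $\X$, and $f(u)\le-\delta\Delta/2$. Also $f(x)\ge0$ when $\xi x\le0$. By \eqref{eq:wrong} and $\varphi(G)=GD$,
\begin{equation}\label{eq:one}
\E[\reg_T(u)]\ge T\delta\Delta/8\gtrsim GDT\land T\varphi(A_T).
\end{equation}
If $\gamma\le1/4$, then $\varphi(A_t)\le\sqrt{T/t}\,\varphi(A_T)$. Hence $\sum_t\varphi(A_t)\le2T\varphi(A_T)$, and we are done.

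\textbf{Many blocks.} Suppose $\gamma>1/4$. Let $n$ be the number of $t\le T$ with $A_t\ge\mu D$, and let $L_1<\dots<L_m$ be the powers of $9$ in $(n,T/2]$. If $n\ge1$, the first $n$ terms of $\sum_t\varphi(A_t)$ sum to at most $2n\varphi(A_n)\le2T\varphi(A_T)$. For $t>n$, consider the smallest power of $9$ that is at least $t$. Either it is some $L_i$, and then $\varphi(A_t)\le9\varphi(A_{L_i})$; or $t>T/18$, and then $\varphi(A_t)\le18\varphi(A_T)$. Therefore
\begin{equation}\label{eq:split}
\sum_{t=1}^T\varphi(A_t)\lesssim T\varphi(A_T)+\sum_{i=1}^mL_i\varphi(A_{L_i}).
\end{equation}
If $m=0$, then \eqref{eq:one} suffices. Otherwise $\mu>0$ and $A_{L_i}<\mu D\le G/2$ for all $i$.

Run blocks of lengths $L_1,\dots,L_m$, whose sum is at most $T$. Block $i$ has slope $\delta_i=A_{L_i}/8$, sign $\xi_i$ and center $z_{i-1}$, where
\[
z_0=0,\qquad z_i=z_{i-1}+\xi_i\Delta_i,\qquad\Delta_i=\delta_i/\mu.
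\]
All $z_i$ lie in $\X$, since $\sum_i\Delta_i\le D/(8(1-9^{-1/4}))<D/2$. In the remaining rounds, use the loss $\frac\mu2(x-z_m)^2$ with an exact oracle. Take $u=z_m$, so that these rounds contribute nonnegative regret.

In block $i$, the function $f$ equals $\frac\mu2(x-z_i)^2$ plus a constant. By \eqref{eq:wrong}, $\E[\frac\mu2(x_t-z_i)^2]\ge\mu\Delta_i^2/8$. By independence of the signs, $\E[\frac\mu2(u-z_i)^2]=\frac\mu2\sum_{j>i}\Delta_j^2$. Since $\sum_{j<i}L_j\le L_i/8$,
\[
\E[\reg_T(u)]\ge\sum_{i=1}^m\mu\Delta_i^2\Bigl(\frac{L_i}8-\frac12\sum_{j<i}L_j\Bigr)\ge\frac1{16}\sum_{i=1}^mL_i\mu\Delta_i^2\gtrsim\sum_{i=1}^mL_i\varphi(A_{L_i}).
\]
By \eqref{eq:one} and \eqref{eq:split}, one of the two constructions gives the required bound.
\end{proof}

\section{Missing Proofs for Further Extensions}\label{app:ext}

\subsection{Proof of Theorem \ref{thm:marginal}}

\begin{proof}
Let $\delta=\mu D/2$, and let $\xi$ be a uniform sign. Take $F(x)=\frac\mu2x^2-\xi\delta x$, which is $G$-Lipschitz on $\X$ and is minimized at $u=\xi D/2$. Given $\xi$, let the $\zeta_t$ be independent, equal to $2T\xi\delta$ with probability $1/(2T)$ and to $0$ otherwise. Draw once, independently of these, a Bernoulli variable $\chi$ with mean
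\[
\varpi=1\land\frac{\sigma^\p}{(2\mu D)^\p T^{\p-1}}.
\]
The oracle returns $g_t=F'(x_t)+\chi(\xi\delta-\zeta_t)$.

For either value of $\xi$, the noise has mean zero given $\chi$ and the past, and hence given the past alone. Its $\p$-th moment is at most $\varpi(4\delta)^\p T^{\p-1}\le\sigma^\p$, so \eqref{eq:marginal} holds. On $\{\chi=1\}$, the learner faces the one-block instance of Appendix \ref{app:lower} with slope $\delta$ and $\Delta=D/2$. The first inequality of \eqref{eq:one} gives conditional expected regret at least $\mu D^2T/32$. On $\{\chi=0\}$, the regret is nonnegative. The expected regret is therefore at least $\varpi\mu D^2T/32$ for one of the two signs.
\end{proof}

\subsection{Proof of Proposition \ref{prop:marginal}}

\begin{proof}
The norms of the discarded gradients sum to at most $12\max_{t\le T}\|\bg_t\|$. By Lemma \ref{lem:path} and \eqref{eq:crude},
\[
\sum_{t=1}^T\langle\bg_t,\bx_t-\bu\rangle\lesssim D\Bigl(\max_{t\le T}\|\bg_t\|+Z_T+\sum_{t=1}^T\frac{Z_t}t\Bigr).
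\]
As in \citep{liu}, the inequality $\|\cdot\|_2\le\|\cdot\|_\p$ and Jensen's inequality give $\E[(\sum_{i\le t}\|\bg_i\|^2)^{1/2}]\le\tau_t$. With $\Lambda=\log(\ee t)$, it remains to show
\begin{equation}\label{eq:buf}
\E\Bigl[\sum_k\|\be_{k,t+1}\|\Bigr]\lesssim G\sqrt t+\sigma t^{1/\p}\Lambda^{1-1/\p}.
\end{equation}

Consider a buffered round $i\le t$ of class $k$, other than the first one. Then $S_i>s_k^2/4$ and $j_i<k\le J_i$. Since $b_i\ge\sqrt{S_i}/t^3$, we have
\[
2r_i>\rho_{k,i}\ge m_{k,i}\lor(2D/t^6).
\]
The round adds at least $r_i/4$ to $m_k$, which is at least one eighth of $m_{k,i}\lor(2D/t^6)$. As $m_k\le4D$, each class has $O(\Lambda)$ buffered rounds up to time $t$.

The sum in \eqref{eq:buf} is at most the total norm of the buffered gradients. Put $y=2G+\sigma(t/\Lambda)^{1/\p}$. Those of norm at most $y$ contribute $O(\Lambda y)$, by a geometric sum over the classes. If $\|\bg_i\|>y$, then $\|\err_i\|>y/2$ and $\|\bg_i\|\le2\|\err_i\|$. By \eqref{eq:marginal}, these gradients contribute $O(t\sigma^\p y^{1-\p})$ in expectation. Since $\Lambda\lesssim\sqrt t$, the two bounds give \eqref{eq:buf}.
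\end{proof}

\end{document}
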